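# Which link functions admit robust confidence intervals in stratified generalized linear models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Matched, blocked and longitudinal studies introduce one nuisance parameter for every few observations. We ask when a coefficient of a generalized linear model with $N$ strata of fixed size has a confidence interval of length $N^{-1/2}$ if only the mean is specified, and we answer this question for all analytic links. With stratum-specific intercepts, some finite stratum size suffices if and only if the inverse link is quasi-abelian, that is, a rational function on a commutative algebraic group evaluated along a one-parameter subgroup. Pairs suffice exactly for the canonical links of the six quadratic variance families. With stratum-specific slopes, the inverse link must be a rational function. In the positive cases, inverting a sign-flip test gives valid coverage under arbitrary variances and, locally, the root-$N$ length. In the other cases, which include the probit and complementary log-log links, no method attains that length at any stratum size. The classification also extends Chamberlain's two-period theorem on binary panel models to any number of periods, for analytic error distributions.

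## 1 Introduction

A confidence interval is only as reliable as the assumptions behind it, and in a generalized linear model (GLM) the variance function is usually the least credible of these. The sign-flip score test of Hemerik et al. (2020) and De Santis et al. (2025) needs only a correct mean. Panarotto et al. (2026) invert it to obtain robust intervals, study the monotonicity of its p-value function, and name mixed and zero-inflated models as desirable extensions.

That theory keeps the number of nuisance parameters fixed. When tumor and normal tissue are sampled from each patient, or each subject is followed for a few visits, every stratum has its own parameter, and plugging in estimates can bias the score (Neyman and Scott, 1948). Testing for a zero effect remains easy, because two responses in a stratum then have the same mean for any link. An interval requires tests of nonzero values too, and here the link matters.

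A few links are known to allow exact removal of a stratum intercept: the identity, the logit (Rasch, 1960; Andersen, 1970) and the logarithm (Hausman et al., 1984; Wooldridge, 1999). For binary responses and two periods, Chamberlain (2010) proved that only the logit gives positive information on the coefficient. Davezies et al. (2023) showed that this does not persist with three or more periods, by finding moment conditions when the odds are a finite sum of exponentials. To our knowledge, the full list of such links has remained unknown. Johnson (2004) and Bonhomme (2012) reduce the existence of moment conditions to a linear dependence among outcome probabilities, which must then be checked model by model. Approximate methods apply to general links, but their bias vanishes only as the strata grow (Dhaene and Weidner, 2023; Bonhomme et al., 2026).

Here we determine the full list. Each link has a critical stratum size, possibly infinite. Below it no robust interval has root-$N$ length, and from it onward a sign-flip interval generically does (Theorem 1). Our main result, Theorem 2, characterizes the links for which this size is finite. They include all rational functions of the linear predictor and its exponentials, and also links built from elliptic and abelian functions. Theorems 3 and 4 give the corresponding classifications for nuisance slopes and for pairs.

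Sufficiency in Theorem 2 is a dimension count, of the kind used for logit models by Honoré and Weidner (2020). The difficulty lies in necessity. We show that a nuisance-free score forces the link to satisfy a rational addition law. The connection between addition laws and algebraic groups is classical (Painlevé, 1903), and we use it in the form given by Weil (1955).

Section 2 describes the model and the test. Section 3 states the results and gives examples. Section 4 applies them to binary panels, and Section 5 concludes.

## 2 Sign-flip tests in stratified models

We observe independent responses $Y_{it}$ in strata $i=1,\dots,N$ of size $T$, with

$$
\mathbb E(Y_{it})=m(x_{it}\beta+z_{it}\gamma_i). \tag{1}
$$

The scalar $\beta$ is the target and the $\gamma_i$ are nuisance parameters. In the *intercept case* $z_{it}=1$. In the *slope case* $z_{it}$ is a covariate. The inverse link $m$ is real analytic on an open interval $J$, with $m'>0$.

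The quantities $\beta$, $\gamma_i$, $x_{it}$ and, in the slope case, $z_{it}$ range over nondegenerate compact intervals, chosen so that all linear predictors lie in $J$. We write $\mathcal B$ and $\Gamma$ for the first two intervals. The vectors $(x_i,z_i)$ form the *design* of stratum $i$. Apart from (1), the laws of the responses are arbitrary, subject to $\mathbb V(Y_{it})\ge1/C_0$ and $\mathbb E|Y_{it}|^3\le C_0$.

Confidence sets $C_N$ are *robust* if, for every $C_0$,

$$
\liminf_{N\to\infty}\ \inf\ \Pr(\beta\in C_N)\ge1-\alpha ,
$$

where the infimum is over parameters, designs and response laws. We denote Lebesgue measure by $|\cdot|$.

For $b\in J^T$ define the vector of monomials

$$
v(b)=\Big(\prod_{t\in A}m(b_t)\Big)_{A\subseteq\{1,\dots,T\}}\in\mathbb R^{2^T}.
$$

Identify $P\in\mathbb R^{2^T}$ with the polynomial $P(y)=\sum_AP_A\prod_{t\in A}y_t$. If stratum $i$ has linear predictors $b$, then $\mathbb EP(Y_i)=\langle P,v(b)\rangle$, whatever the variances. We call $P\neq0$ a *relation at* $(b,z)$ if

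$$
\langle P,v(b+\gamma z)\rangle=0\quad\text{for all }\gamma\text{ near }0. \tag{2}
$$

By analyticity, (2) then holds on the whole segment where $b+\gamma z\in J^T$.

Relations provide scores that need no estimate of $\gamma_i$. To test $\beta=\beta_0$, fix $\gamma_0\in\Gamma$ and choose relations $P_i$ at $(\beta_0x_i+\gamma_0z_i,z_i)$, with norms bounded away from zero and infinity. Put

$$
\psi_i(\beta_0)=P_i(Y_i),\qquad S_g=\sum_{i=1}^NF_{gi}\,\psi_i(\beta_0),\quad g=1,\dots,w.
$$

Here $F_{1i}=1$, the other $F_{gi}$ are independent fair signs, and $w\ge2/\alpha$ is fixed. The same signs are used for every $\beta_0$. The one-sided p-values and the equitailed confidence set are

$$
p^-=\frac{\#\{g:S_g\ge S_1\}}{w},\qquad p^+=\frac{\#\{g:S_g\le S_1\}}{w},\qquad
C_N=\{\beta_0\in\mathcal B:\min(p^-,p^+)>\alpha/2\}. \tag{3}
$$

## 3 Confidence intervals and the link function

Let $\partial_z$ be the derivative in direction $z$, and define

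$$
W_T(b,z)=\det\big[\partial_z^{\,k}v(b)\big]_{k=0,\dots,2^T-1}.
$$

This function is analytic in $b$ and a homogeneous polynomial in $z$. Analytic functions of one variable are linearly dependent exactly when their Wronskian vanishes identically. Hence a relation at $(b,z)$ exists if and only if $W_T(b+\gamma z,z)=0$ for all small $\gamma$.

We define the *critical sizes*

$$
\tau_I(m)=\min\{T:W_T(\cdot,\mathbf 1)\equiv0\},\qquad
\tau_S(m)=\min\{T:W_T\equiv0\text{ on }J^T\times\mathbb R^T\},
$$

with $\min\emptyset=\infty$. They satisfy $2\le\tau_I\le\tau_S$. Write $\tau$ for $\tau_I$ in the intercept case and for $\tau_S$ in the slope case. A relation remains one when observations are added, so for $T\ge\tau$ relations exist everywhere. For $T<\tau$ they exist only on a null set.

The first theorem shows that $\tau$ limits every method, not only (3). Its negative part needs just one family of response laws. Take any two distributions $L_0,L_1$ with finite third moments whose means $l_0<l_1$ strictly bracket all the means in (1). Give a response with mean $\mu$ the law

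$$
(1-\theta)L_0+\theta L_1,\qquad \theta=\frac{\mu-l_0}{l_1-l_0}. \tag{4}
$$

Bernoulli and zero-inflated Poisson responses are examples.

**Theorem 1.** *Let $\beta\ne0$ be interior to $\mathcal B$. Unless stated otherwise, draw the designs and effects of the strata independently from a law $\Pi$ with a density, omitting $z_i$ in the intercept case.*

*(a) Let $T<\tau$ and let the responses follow (4). For all robust sets $C_N$ and every neighborhood $U$ of $\beta$,*

$$
\sqrt N\;\mathbb E|C_N\cap U|\to\infty .
$$

*If instead all strata share one design and the $\gamma_i$ are i.i.d. with a density, then $\liminf\mathbb E|C_N\cap U|>0$ for almost every design. Both conclusions hold even if coverage is required only under (4).*

*(b) Let $T\ge\tau$. The sets (3) are robust. The relations can be chosen, independently of $\beta$ and $\Pi$, so that*

$$
\mathbb E|C_N\cap U|=O(N^{-1/2}) \tag{5}
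$$

*for some neighborhood $U$ of $\beta$ whenever $\int D_\beta\,d\Pi\neq0$. Here $D_\beta$ is a bounded function that is nonzero almost everywhere.*

*(c) Let $\tau<\infty$. There are a stratum size, a nonempty open set of designs, a neighborhood $U$ of $\beta$ and a choice of relations for which (5) holds uniformly over those designs and all $\gamma_1,\dots,\gamma_N\in\Gamma$.*

The condition in (b) excludes a single hyperplane, so it holds for an open and dense set of densities. Part (c) removes it at the price of larger strata.

It remains to decide when $\tau$ is finite. We call $m$ *quasi-abelian* if

$$
m(\eta)=f(\varphi(\eta)),
$$

where $f$ is a rational function on a connected commutative complex algebraic group $G$, and $\varphi:\mathbb C\to G$ is a holomorphic homomorphism with Zariski-dense image. The right side is meromorphic on $\mathbb C$, and the equality is one of meromorphic functions near $J$.

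Products of additive and multiplicative groups give exactly the rational functions of

$$
\eta,\ e^{\lambda_1\eta},\dots,e^{\lambda_k\eta},\qquad\lambda_j\in\mathbb C.
$$

Elliptic curves give elliptic functions, and abelian varieties give abelian functions restricted to a line. Quasi-abelian functions form a field, as one sees by taking the product of two groups and passing to the Zariski closure of the image.

**Theorem 2.** *The critical size $\tau_I(m)$ is finite if and only if $m$ is quasi-abelian. In that case the field generated over $\mathbb C$ by the translates of $m$ has transcendence degree at most $\tau_I(m)-1$.*

A continuous nuisance covariate leaves far fewer links.

**Theorem 3.** *The critical size $\tau_S(m)$ is finite if and only if $m$ is a rational function. If $m$ has degree $d$, then $\tau_S(m)\le\min\{T:2^T>dT+1\}$. More generally, any $q$ stratum-specific nuisance covariates can be eliminated by a nonzero polynomial $P$ once $2^T>\binom{dT+q}{q}$.*

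All proofs are in Appendix A.

### 3.1 Examples and counter-examples

The following values are verified in Appendix A.5.

| Link | $m(\eta)$ | $\tau_I$ | $\tau_S$ |
|---|---|---|---|
| identity, inverse | $\eta,\ -1/\eta$ | 2 | 2 |
| log, logit | $e^\eta,\ e^\eta/(1+e^\eta)$ | 2 | $\infty$ |
| square root | $\eta^2$ | 3 | 3 |
| generalized logit | odds $\sum_{j=1}^kc_je^{\lambda_j\eta}$ | $k+1$ | $\infty$ |
| elliptic logit | odds $e^\eta\,\mathrm{dn}(\eta)$ | finite | $\infty$ |
| probit | $\Phi(\eta)$ | $\infty$ | $\infty$ |
| complementary log-log | $1-\exp(-e^\eta)$ | $\infty$ | $\infty$ |
| cauchit | $1/2+\arctan(\eta)/\pi$ | $\infty$ | $\infty$ |
| fractional power | $\pm\eta^a,\ a\notin\mathbb Z$ | $\infty$ | $\infty$ |

For the generalized logit, $c_j,\lambda_j>0$ and the $\lambda_j$ are linearly independent over $\mathbb Q$. The function $\mathrm{dn}$ is Jacobi's elliptic function with modulus $1/\sqrt2$.

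For the square-root link, a second divided difference gives the score

$$
\sum_{t=1}^3\frac{Y_t}{\prod_{u\ne t}(x_t-x_u)}-\beta_0^2 ,
$$

with mean $\beta^2-\beta_0^2$. It cannot separate $\beta$ from $-\beta$, which illustrates why (5) is a local statement.

The cost of robustness can be the whole of the information. Take $m(\eta)=\sqrt\eta$. If the variance is known to equal the mean, then $Y_2(Y_2-1)-Y_1(Y_1-1)$ has mean $\beta(x_2-x_1)$, and pairs suffice. If the variance is unspecified, no stratum size does.

### 3.2 Matched pairs and monotonicity

**Theorem 4.** *We have $\tau_I(m)=2$ if and only if $m'=a_0+a_1m+a_2m^2$ for real constants $a_0,a_1,a_2$. In that case put*

$$
Q(y_1,y_2)=a_0+\tfrac12a_1(y_1+y_2)+a_2y_1y_2,\qquad\omega^2=\tfrac14a_1^2-a_0a_2 .
$$

*Suppose $\omega^2\ge0$, and let $\kappa(\delta)=\tanh(\omega\delta)/\omega$, with $\kappa(\delta)=\delta$ if $\omega=0$. Order each pair so that $\Delta_i=x_{i2}-x_{i1}\ge0$. Then*

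$$
\psi_i(\beta_0)=Y_{i2}-Y_{i1}-\kappa(\beta_0\Delta_i)\,Q(Y_{i1},Y_{i2}) \tag{6}
$$

*gives robust sets (3). If all $Q(Y_{i1},Y_{i2})\ge0$, then $p^-$ is nondecreasing and $p^+$ is nonincreasing in $\beta_0$, so $C_N$ is an interval for every $N$. If the $\Delta_i$ are bounded away from zero, then $\mathbb E|C_N|=O(N^{-1/2})$ uniformly in all parameters.*

Up to affine changes, these are the canonical links of the six families of Morris (1982): normal, Poisson, binomial, gamma, negative binomial and hyperbolic secant. The responses need not follow any of those families. For the first five, $\omega^2\ge0$ and $Q\ge0$ on the natural range of the response, so the endpoints of $C_N$ can always be found by bisection. For the identity, log and logit links, (6) is a rescaling of the classical moment conditions.

### 3.3 Links that are not analytic

Smoothness alone already forces the same structure locally.

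**Proposition 1.** *Let $m$ have $2^T$ continuous derivatives, with $m'>0$. Suppose a relation exists at $(b,\mathbf 1)$ for a dense set of $b\in J^T$. Then $J$ has a dense open subset on each component of which $m$ is quasi-abelian.*

Links made of different pieces can indeed have relations. Let $m$ be the Laplace distribution function. The points $-b_t$ cut the $\gamma$-axis into at most $T+1$ intervals. On each of them, the entries of $v(b+\gamma\mathbf 1)$ are combinations of $T+1$ exponentials. The entries therefore span at most $(T+1)^2$ dimensions, and a relation valid for all real $\gamma$ exists whenever $T\ge6$.

## 4 Application to binary panel models

Consider $Y_{it}=1\{e_{it}\le x_{it}\beta+z_{it}\gamma_i\}$. The errors are i.i.d., independent of designs and effects, with a known distribution function $m$ that is analytic on $\mathbb R$ and has $m'>0$. This is model (1) with the Bernoulli laws (4), so both sides of Theorem 1 apply to it.

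**Corollary 1.** *In the intercept case, the conclusions of Theorem 1(a) hold at every panel length $T$ if and only if $m$ is not quasi-abelian. Otherwise they hold for $T<\tau_I(m)$, and those of Theorem 1(b) hold for $T\ge\tau_I(m)$. In the slope case, the conclusions of Theorem 1(a) hold for every $T$ and every such $m$.*

The first two claims restate Theorems 1 and 2. The last follows from Theorem 3, since a bounded rational function has the same limit at $\pm\infty$ and cannot be a distribution function.

Among the links of Theorem 4, only the logistic is a distribution function on $\mathbb R$. This recovers the conclusion of Chamberlain (2010) in our setting; his theorem requires less smoothness and allows a vector of coefficients. The table shows that the $k+1$ periods used by Davezies et al. (2023) cannot be reduced for rationally independent exponents. It also shows that their family is not exhaustive, since the elliptic logit is not even a rational function of $\eta$ and exponentials.

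## 5 Discussion

When only the mean is trusted, the link decides whether a study with small strata can yield a root-$N$ interval. With a log or logit link and stratum intercepts, pairs suffice and the sign-flip p-values are exactly monotone. With a probit link, or with a log link and a continuous stratum-specific nuisance covariate, no fixed stratum size suffices. One must then enlarge the strata, restrict the stratum effects or, for non-binary responses, assume more about the response law.

Our results concern validity and rates, and we have not studied finite-sample coverage numerically. We also do not have a general formula for $\tau_I$. An explicit list of the links with $\tau_I=3$, and an efficient choice among several available relations, are natural next questions.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *The sets (3) are robust. If $|N^{-1}\sum_i\mathbb E\psi_i(\beta_0)|\ge c|\beta_0-\beta|$ on $U$ for a constant $c>0$, then (5) holds.*

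*Proof.* The first claim follows the argument of Hemerik et al. (2020). At $\beta_0=\beta$ the scores are independent and centered, with bounded third absolute moments. Their variances are

$$
\sigma_i^2=P_i^{\top}\bigotimes_{t=1}^T\begin{pmatrix}1&\mathbb EY_{it}\\ \mathbb EY_{it}&\mathbb EY_{it}^2\end{pmatrix}P_i .
$$

Each factor has bounded entries and determinant at least $1/C_0$, so the $\sigma_i^2$ are bounded away from zero.

Given the signs, the correlation of $S_g$ and $S_{g'}$ is $\sum_iF_{gi}F_{g'i}\sigma_i^2/\sum_i\sigma_i^2$, which is $O_p(N^{-1/2})$ for $g\ne g'$. By Lyapunov's theorem the standardized $S_g$ converge to independent standard normal variables, along any sequence of parameters, designs and laws. The rank of $S_1$ is asymptotically uniform, and the coverage tends to $1-2\lfloor\alpha w/2\rfloor/w\ge1-\alpha$.

For the second claim, $\beta_0\in C_N$ implies $|S_g|\ge|S_1|$ for some $g\ge2$. Then $|S_g|$ or $|S_1-\mathbb ES_1|$ is at least $|\mathbb ES_1|/2$. Both have second moment $O(N)$, so Chebyshev's inequality gives

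$$
\Pr(\beta_0\in C_N)\le\min\Big\{1,\frac{C}{N(\beta_0-\beta)^2}\Big\}.
$$

Integration over $U$ gives (5). ∎

The next lemma shows that relations carry information on $\beta$ as soon as they exist. Let $\mathcal U=J^T\times\{\mathbf 1\}$ in the intercept case and $\mathcal U=J^T\times\mathbb R^T$ in the slope case. Let $\mathcal R(b,z)$ be the linear space of solutions of (2).

**Lemma 2.** *Let $T=\tau<\infty$. There is an analytic map $P$ on $\mathcal U$ such that $P(b,z)\in\mathcal R(b,z)$ and $\langle P(b,z),\partial_bv(b)\rangle\not\equiv0$. Here $\partial_b$ is the derivative in direction $b$.*

*Proof.* Let $\rho<2^T$ be the maximal rank on $\mathcal U$ of the matrix with rows $\partial_z^kv(b)$, $k<2^T$. Fix a minor of order $\rho$ that is not identically zero, and let $\mathcal U_0$ be the dense open set where it is nonzero.

By the Wronskian criterion, the entries of $\gamma\mapsto v(b+\gamma z)$ span at most $\rho$ dimensions. Hence $\dim\mathcal R(b,z)\ge2^T-\rho$. Since $\mathcal R(b,z)$ lies in the kernel of the matrix, the two coincide on $\mathcal U_0$. Cramer's rule gives analytic maps $P_j$ on $\mathcal U$ that form a basis of this kernel on $\mathcal U_0$. By continuity they belong to $\mathcal R(b,z)$ everywhere.

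Suppose $\langle P_j(b,z),\partial_bv(b)\rangle\equiv0$ for all $j$. Take $(b,z)\in\mathcal U_0$ and $P\in\mathcal R(b,z)$. For small $\gamma$ we have $P\in\mathcal R(b+\gamma z,z)$, so $P$ annihilates the derivative of $v$ at $b+\gamma z$ in direction $b+\gamma z$. By (2) it also annihilates the derivative in direction $z$. Thus

$$
\langle P,\partial_bv(b+\gamma z)\rangle=0.
$$

Differentiating $\langle P_j(cb,z),v(cb+\gamma z)\rangle=0$ in $c$ now gives $\frac{d}{dc}P_j(cb,z)\in\mathcal R(cb,z)$. A moving basis whose derivatives stay in its span has a constant span. So $\mathcal R(cb,z)$ is constant for $c$ near 1.

Let a prime denote deletion of the last coordinate. By minimality of $T$, we may restrict to a nonempty open subset of $\mathcal U_0$ where $z_T\ne0$ and $W_{T-1}(b',z')\ne0$. A relation $P$ at $(b,z)$ annihilates $v(cb+\gamma z)$ for all $(c,\gamma)$ near $(1,0)$. Choose $c=1+\epsilon z_T$ and $\gamma=-\epsilon b_T$, which keeps the last coordinate equal to $b_T$. Then the polynomial $P(y',m(b_T))$ satisfies (2) at $(b',\,z_Tb'-b_Tz')$.

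This polynomial is nonzero. Otherwise $P=(y_T-m(b_T))\tilde P(y')$, and $\tilde P$ would be a relation at $(b',z')$. Therefore

$$
W_{T-1}(b',\,z_Tb'-b_Tz')=0
$$

on an open set. The left side is a polynomial in $b_T$. By homogeneity its leading coefficient is $\pm W_{T-1}(b',z')\ne0$, a contradiction. ∎

*Part (a).* Fix a design, let $\pi$ be the conditional law of $\gamma$, and write $v_{\beta'}(\gamma)=v(\beta'x+\gamma z)$. Since $\beta\ne0$ and $T<\tau$, the entries of $v_\beta$ are linearly independent for almost every design. They are analytic and $\pi$ has a density, so they are independent in $L^2(\pi)$. Hence

$$
A(\beta')=\int v_{\beta'}v_\beta^\top\,d\pi
$$

is invertible for $\beta'$ near $\beta$. Define

$$
a(\beta')=A(\beta')^{-1}\int(v_\beta-v_{\beta'})\,d\pi,\qquad d\pi'=\{1+v_\beta^\top a(\beta')\}\,d\pi .
$$

Then $\int v_{\beta'}\,d\pi'=\int v_\beta\,d\pi$. The entry for the empty set shows that $\pi'$ has mass one. As $a(\beta')\to0$, the measure $\pi'$ is nonnegative for $\beta'$ close enough to $\beta$.

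For a given $\beta'$, put $\pi'=\pi$ on the designs where this construction fails. Their probability $\epsilon(\beta')$ tends to zero as $\beta'\to\beta$, by dominated convergence.

Under (4), the responses are generated by a fixed randomization of $T$ latent Bernoulli variables. The $2^T$ latent cell probabilities are linear in $\int v_\beta\,d\pi$ and bounded away from zero. Under $(\beta,\pi)$ and $(\beta',\pi')$ they agree where the construction succeeds, and differ by $O(|\beta'-\beta|)$ elsewhere. The Kullback–Leibler divergence between the two laws of the whole sample is thus at most

$$
CN(\beta'-\beta)^2\epsilon(\beta').
$$

For $\beta'=\beta+u/\sqrt N$ this tends to zero. Coverage under $(\beta',\pi')$ and Pinsker's inequality give, under the true law,

$$
\liminf_N\Pr(\beta+u/\sqrt N\in C_N)\ge1-\alpha\quad\text{for every }u\in\mathbb R .
$$

Integrating in $u$ and using Fatou's lemma proves the first claim.

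With a common design, the two laws coincide for all $\beta'$ in a fixed neighborhood of $\beta$. Integrating the coverage probability over that neighborhood proves the second.

*Part (b).* Robustness is Lemma 1. For (5), use only the first $\tau$ observations of each stratum. Let $\bar P_{\beta_0}$ be the vector $P(\beta_0x+\gamma_0z,z)$ of Lemma 2, divided by its norm. Where that vector is zero, use any measurable choice of a relation of norm one. Put

$$
D_\beta(x,z,\gamma)=\langle\bar P_\beta,\partial_xv(\beta x+\gamma z)\rangle .
$$

This function is bounded. Before normalization it is analytic, and at $\gamma=\gamma_0$ it equals $\beta^{-1}\langle P(b,z),\partial_bv(b)\rangle$ with $b=\beta x+\gamma_0z$. By Lemma 2 it is nonzero almost everywhere.

For almost every design, $\bar P_{\beta_0}$ is continuous at $\beta_0=\beta$. By (2) and dominated convergence,

$$
\mathbb E\psi_i(\beta_0)=\int\langle\bar P_{\beta_0},v(\beta x+\gamma z)-v(\beta_0x+\gamma z)\rangle\,d\Pi
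=(\beta-\beta_0)\Big\{\int D_\beta\,d\Pi+o(1)\Big\}
$$

as $\beta_0\to\beta$. Lemma 1 applies.

*Part (c).* For each $\gamma_0\in\Gamma$, part (b) gives an interior design of size $\tau$ and a relation, continuous in the design and in $\beta_0$ nearby, whose slope $D_\beta$ is nonzero at $\gamma_0$. By compactness, choose finitely many such blocks whose slopes $D_j(\gamma)$ have no common zero on $\Gamma$. Call their relations $\bar P_j$.

Fix one more design point $(x_0,z_0)$, interior to the admissible range and with $z_0\ne0$. The function $\mu(\gamma)=m(\beta x_0+\gamma z_0)$ is injective. By the Weierstrass approximation theorem there are polynomials $q_j$ with $q_j\circ\mu$ so close to $D_j$ that

$$
\sum_jq_j(\mu(\gamma))D_j(\gamma)>0\quad\text{on }\Gamma. \tag{7}
$$

Form a stratum from the blocks and $\max_j\deg q_j$ further observations at $(x_0,z_0)$. Obtain $\tilde q_j$ from $q_j$ by replacing $\mu^l$ with the product of the first $l$ further responses.

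The polynomial $\sum_j\tilde q_j\bar P_j$ satisfies (2) for all nearby designs and $\beta_0$, because the two factors in each term involve different observations. Its slope at the chosen design is (7), so it is nonzero. By continuity and the mean value theorem,

$$
\mathbb E\psi_i(\beta_0)/(\beta-\beta_0)\ge c>0
$$

for nearby designs, all $\beta_0\neq\beta$ near $\beta$, and all $\gamma_i\in\Gamma$. For other designs and values of $\beta_0$, use the relations of part (b). Lemma 1 concludes the proof. ∎

### A.2 Proof of Theorem 2

We use the following result (Weil, 1955; see also Bosch et al., 1990, Chapter 5).

**Weil's theorem.** *Let $X$ be an irreducible complex variety and $R:X\times X\dashrightarrow X$ a rational map. Suppose that $(\xi,\xi')\mapsto(\xi,R(\xi,\xi'))$ and $(\xi,\xi')\mapsto(R(\xi,\xi'),\xi')$ are birational, and that $R$ is associative as a rational map. Then there are a connected algebraic group $G$ and a birational map $\iota:X\dashrightarrow G$ with $\iota(R(\xi,\xi'))=\iota(\xi)\iota(\xi')$.*

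The coefficients of a relation could a priori depend on $b$ in any way. The next lemma controls that dependence.

**Lemma 3.** *Let $\mathbb D\subset\mathbb C$ be a disc centered at zero and $K$ a field of meromorphic functions on it. Let $H_1,\dots,H_n$ be holomorphic on $\mathbb D^2$. Suppose that $H_l(\gamma,\cdot)\in K$ for all $l$ and all real $\gamma\in\mathbb D$, and that $H_1(\cdot,\delta),\dots,H_n(\cdot,\delta)$ are linearly dependent for every real $\delta\in\mathbb D$. Then $\sum_lc_l(\delta)H_l(\gamma,\delta)\equiv0$ for some nonzero $c\in K^n$.*

*Proof.* For real $\gamma_1,\dots,\gamma_n$, the determinant $\det[H_l(\gamma_k,\delta)]$ vanishes at real $\delta$, so it is zero in $K$. The vectors $(H_l(\gamma,\cdot))_l$, with $\gamma$ real, therefore span a proper subspace of $K^n$. Choose $c\ne0$ annihilating it. The identity extends to complex $\gamma$ by analyticity. ∎

*Necessity.* Let $r=\tau_I(m)-1<\infty$, and choose $b\in J^r$ with $W_r(b,\mathbf 1)\ne0$. Put

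$$
u_j(\gamma)=m(b_j+\gamma),\qquad M_A(\gamma)=\prod_{j\in A}u_j(\gamma),\quad A\subseteq\{1,\dots,r\}.
$$

The $M_A$ are linearly independent. Choose $\mathbb D$ so small that the $u_j$ extend holomorphically to $3\mathbb D$ and $b_j+(3\mathbb D\cap\mathbb R)\subset J$. Let $K=\mathbb C(u_1,\dots,u_r)$.

*Step 1: all translates lie in $K$.* For $s\in J$, a relation at $((b,s),\mathbf 1)$ reads

$$
m(s+\gamma)\sum_Aq_AM_A(\gamma)=\sum_Ap_AM_A(\gamma),\qquad(p,q)\ne0 .
$$

Independence of the $M_A$ forces $q\ne0$, and then the sum on the left is not the zero function. Thus $m(s+\cdot)\in K$. This also proves the bound on the transcendence degree.

*Step 2: addition and subtraction laws.* Fix $j$ and apply Lemma 3 to the $2^{r+1}$ functions

$$
M_A(\gamma),\qquad u_j(\gamma+\delta)M_A(\gamma).
$$

For fixed real $\gamma$ they belong to $K$ as functions of $\delta$, by Step 1. For fixed real $\delta$ they are the monomials at $(b,b_j+\delta)\in J^{r+1}$, so they are dependent. We obtain $p_A,q_A\in K$, not all zero, with

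$$
u_j(\gamma+\delta)\sum_Aq_A(\delta)M_A(\gamma)=\sum_Ap_A(\delta)M_A(\gamma). \tag{8}
$$

Next apply Lemma 3 to $M_A(\gamma+\delta)$ and $u_j(\gamma)M_A(\gamma+\delta)$. For fixed real $\gamma$ these again belong to $K$. For fixed real $\delta$ they are the monomials at $(b+\delta\mathbf 1,b_j)$. This gives $\tilde p_A,\tilde q_A\in K$, not all zero, with

$$
u_j(\gamma)\sum_A\tilde q_A(\delta)M_A(\gamma+\delta)=\sum_A\tilde p_A(\delta)M_A(\gamma+\delta). \tag{9}
$$

As in Step 1, the sums on the left of (8) and (9) are not identically zero. Dividing by them, and using the symmetry between $\gamma$ and $\delta$, we get equalities of fields of meromorphic functions on $\mathbb D^2$:

$$
\mathbb C\big(u(\gamma),u(\delta)\big)=\mathbb C\big(u(\gamma+\delta),u(\delta)\big)=\mathbb C\big(u(\gamma),u(\gamma+\delta)\big). \tag{10}
$$

*Step 3: the group.* Let $X\subseteq\mathbb C^r$ be the Zariski closure of $u(\mathbb D)$. It is irreducible, with function field $K$. By the identity theorem, the image of any nonempty open subset of $\mathbb D^k$ under $u\times\dots\times u$ is Zariski dense in $X^k$. In particular, the first field in (10) is the function field of $X\times X$.

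Equation (8) therefore defines a rational map $R:X\times X\dashrightarrow X$ with

$$
R(u(\gamma),u(\delta))=u(\gamma+\delta).
$$

The two maps in Weil's theorem are dominant by density and birational by (10). The map $R$ is associative and commutative on Zariski-dense sets, hence as a rational map. Weil's theorem gives $G$ and $\iota$, and $G$ is commutative.

*Step 4: the homomorphism.* The map $\varphi=\iota\circ u$ is holomorphic on $\mathbb D$ outside a discrete set. It satisfies $\varphi(\gamma+\delta)=\varphi(\gamma)\varphi(\delta)$ on a dense set of small arguments, and so wherever all three terms are defined.

For a small $\delta_0$ in its domain, the formula $\varphi(\gamma)=\varphi(\gamma+\delta_0)\varphi(\delta_0)^{-1}$ extends $\varphi$ holomorphically across zero. It is then a local homomorphism, so $\varphi(\gamma)=\exp_G(\gamma\varphi'(0))$ near zero. This formula extends $\varphi$ to a homomorphism on $\mathbb C$ with Zariski-dense image.

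The first coordinate of $\iota^{-1}$ is a rational function $f_1$ on $G$, and $m(b_1+\gamma)=f_1(\varphi(\gamma))$. Put $f(g)=f_1(g\,\varphi(-b_1))$. Then $m=f\circ\varphi$ near $b_1$, and hence on $J$.

*Sufficiency.* Let $m=f\circ\varphi$. The function $f(gh)$ is rational on $G\times G$. So there are finitely many rational functions $a_l,c_l,e_l$ on $G$ with

$$
f(gh)=\frac{\sum_{l=1}^na_l(g)e_l(h)}{\sum_{l=1}^nc_l(g)e_l(h)} .
$$

The image of $\varphi\times\varphi$ is Zariski dense, so we may substitute $g=\varphi(s)$ and $h=\varphi(\gamma)$. For $s$ outside a discrete set, this writes $m(s+\cdot)=p_s/q_s$, where $p_s$ and $q_s\not\equiv0$ are linear combinations of the $n$ functions $e_l\circ\varphi$.

Take $b_1,\dots,b_T\in J$ outside that set. After multiplication by $\prod_tq_{b_t}$, each entry of $v(b+\gamma\mathbf 1)$ is a form of degree $T$ in these $n$ functions. The entries thus span at most $\binom{T+n-1}{n-1}$ dimensions, which is less than $2^T$ for large $T$. For such $T$, the function $W_T(\cdot,\mathbf 1)$ vanishes on a dense set, hence identically. ∎

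### A.3 Proof of Theorem 3

Let $r=\tau_S(m)-1<\infty$ and choose $(b,z)$ with $W_r(b,z)\ne0$. The functions $M_A(\gamma)=\prod_{j\in A}m(b_j+\gamma z_j)$ are linearly independent.

Fix $s\in J$. For every real $\zeta$, the $2^{r+1}$ germs $M_A(\gamma)$ and $m(s+\zeta\gamma)M_A(\gamma)$ are dependent. Their Taylor coefficients in $\gamma$ are polynomials in $\zeta$. All maximal minors of the matrix of these coefficients vanish, so it has a nonzero kernel vector over $\mathbb R(\zeta)$. Clearing denominators gives polynomials $p_A,q_A$, not all zero, with

$$
m(s+\zeta\gamma)\sum_Aq_A(\zeta)M_A(\gamma)=\sum_Ap_A(\zeta)M_A(\gamma)
$$

for $|\zeta|\le1$ and small $\gamma$. By independence, the sum on the left is not identically zero. Fix a small $\gamma\ne0$ at which it is a nonzero polynomial in $\zeta$. Then $m(s+\zeta\gamma)$ is rational in $\zeta$, so $m$ is rational.

Conversely, let $m$ be a ratio of polynomials of degree at most $d$, and let the linear predictors be affine in $q$ nuisance parameters. After multiplication by the $T$ denominators, the $2^T$ monomials are polynomials of degree at most $dT$ in $q$ variables. They are dependent if $2^T>\binom{dT+q}{q}$. The case $q=1$ bounds $\tau_S$. ∎

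### A.4 Proof of Theorem 4

If $\tau_I=2$, Step 1 of Appendix A.2 with $r=1$ shows that every translate of $m$ is a Möbius transform of one fixed translate. The Schwarzian derivative $m'''/m'-\frac32(m''/m')^2$ is invariant under such transforms, so it is constant. Hence $m$ is a Möbius transform of $\eta$ or of $e^{\lambda\eta}$, $\lambda\in\mathbb C$. Each of these satisfies $m'=a_0+a_1m+a_2m^2$. The coefficients are real because $1,m,m^2$ are real and linearly independent.

Conversely, assume this equation. Fix $\mu=m(\eta)$ and put

$$
y(\delta)=m(\eta+\delta)-\mu,\qquad q=Q(\mu,\mu),\qquad\ell=\tfrac12a_1+a_2\mu .
$$

Then $y'=q+2\ell y+a_2y^2$, $y(0)=0$ and $\omega^2=\ell^2-a_2q$. For any sign of $\omega^2$, the function $\kappa$ is real near zero and satisfies $\kappa'=1-\omega^2\kappa^2$. Substitution shows that $y=q\kappa/(1-\ell\kappa)$ solves the equation near zero. Since $Q(\mu,\mu+y)=q+\ell y$, we obtain

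$$
m(\eta+\delta)-m(\eta)=\kappa(\delta)\,Q\big(m(\eta),m(\eta+\delta)\big). \tag{11}
$$

Thus $W_2(\cdot,\mathbf 1)$ vanishes on an open set, and $\tau_I=2$.

If $\omega^2\ge0$, then (11) holds for all admissible $\delta$ by analyticity. The polynomial in (6) is therefore a relation. Its coefficients of $y_2$ and $y_1$ differ by 2, so its norm is bounded below and Lemma 1 gives robustness.

The function $\kappa$ is increasing. If every $Q(Y_{i1},Y_{i2})\ge0$, then

$$
S_1-S_g=2\sum_{i:F_{gi}=-1}\psi_i(\beta_0)
$$

is nonincreasing in $\beta_0$. This proves the monotonicity of both p-values.

Finally, (11) gives

$$
\mathbb E\psi_i(\beta_0)=\{\kappa(\beta\Delta_i)-\kappa(\beta_0\Delta_i)\}\,Q(\mathbb EY_{i1},\mathbb EY_{i2}).
$$

The last factor is positive, by (11) when the two means differ and because $Q(m,m)=m'$ when they agree. By compactness, it and $\kappa'$ are bounded away from zero. Lemma 1 applies with $U=\mathcal B$. ∎

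### A.5 Verification of the table

The first three rows and the column $\tau_S$ follow from Theorems 3 and 4, together with $\tau_I\le\tau_S$.

*Generalized logit.* Any $k+1$ translates of the odds are linearly dependent. Clearing denominators gives the relation $\sum_ta_ty_t\prod_{u\ne t}(1-y_u)$ of Davezies et al. (2023). The translates generate the field $\mathbb C(e^{\lambda_1\eta},\dots,e^{\lambda_k\eta})$. Exponentials with rationally independent rates are algebraically independent, so Theorem 2 gives $\tau_I\ge k+1$.

*Elliptic logit.* On the real line $\mathrm{dn}\in[1/\sqrt2,1]$ and $|\mathrm{dn}'/\mathrm{dn}|<1$, so $m$ is a strictly increasing distribution function. It is quasi-abelian by construction. It is not rational in $\eta$ and exponentials. Such functions have $O(\varrho)$ poles in a disc of radius $\varrho$, whereas $\mathrm{dn}$ has order $\varrho^2$ of them.

*Infinite cases.* For given $G$ and $\varphi$, the functions $f\circ\varphi$ form a field of finite transcendence degree. It is closed under translation. It is also closed under differentiation, which acts through an invariant vector field on $G$.

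For the probit this field would contain $m'(\eta+s)/m'(\eta)$, a multiple of $e^{-s\eta}$, for every $s$. For the complementary log-log it would contain $\exp(-ce^\eta)$ for every $c>0$. Each family has infinitely many algebraically independent members, which is impossible.

The last two links have no meromorphic extension to $\mathbb C$. For the cauchit, $m'$ has nonzero residues. For a fractional power, $m'/m$ has a non-integer residue. ∎

### A.6 Proof of Proposition 1

By continuity, $W_T(\cdot,\mathbf 1)\equiv0$. Let $I\subseteq J$ be an open interval, and let $r+1$ be the least size at which this determinant vanishes on $I^{r+1}$. Choose $b\in I^r$ with $W_r(b,\mathbf 1)\ne0$, define $M_A$ as in Appendix A.2, and put $n=2^r$.

For a smooth function $y$, the Wronskian at zero of the $2n$ functions $M_A$ and $yM_A$ is a fixed polynomial $H$ in $y(0),\dots,y^{(2n-1)}(0)$. This polynomial is nonzero. Indeed, the span of the $M_A$ has a basis vanishing at zero to orders $0,\dots,n-1$, and $y=\gamma^n$ then produces all orders $0,\dots,2n-1$. Taking $y=m(s+\cdot)$ gives

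$$
H\big(m(s),\dots,m^{(2n-1)}(s)\big)=0\qquad(s\in I).
$$

Among all nonzero polynomial differential equations with constant coefficients satisfied by $m$ on some subinterval of $I$, take one of least order, and then of least degree in the highest derivative. Its order is positive because $m'>0$. By minimality, its partial derivative with respect to the highest derivative is nonzero at some point. Near that point the implicit function theorem gives an explicit analytic differential equation for $m$, so $m$ is analytic there.

Thus $m$ is analytic on a dense open subset of $J$, and Theorem 2 applies on each of its components. ∎
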